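\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\SPECC}{\textnormal{\textsc{SPECC}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Nested Approximations for\\ Soft-Penalized Node and Edge Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many clustering objectives ask us to destroy a list of local conflicts by deleting edges or nodes, with a parameter $\gamma$ setting the price of a node. Solutions for different values of $\gamma$ are \emph{nested} if the deleted edges only grow, and the deleted nodes only shrink, as $\gamma$ increases. Sairam, Yalam, and Veldt gave a nested $3$-approximation for conflicts made of two edges and one node. We show that nestedness costs nothing in the worst-case ratio, for conflicts of any size. If each conflict has at most $a$ edges and at most $b$ nodes, then one nested chain of solutions is a $\max\{a,b\}$-approximation for every $\gamma$ simultaneously, even when both deletion costs are monotone submodular. The proof rounds all parameters together and balances them by a fixed-point argument. In polynomial time we attain this ratio in expectation, and deterministically up to a factor $1+\eps$. Under the Unique Games Conjecture the ratio cannot be improved even for a single $\gamma$. We also give a $3$-approximation with nested outlier sets for correlation clustering with node penalties.
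\end{abstract}

\section{Introduction}
A conflict in relational data can be blamed on a relationship or on a data point. In the first case we delete an edge, and in the second we discard a node as an outlier. The right exchange rate $\gamma$ between these explanations is seldom known, so in practice one sweeps over it. The sweep is easiest to interpret when its solutions are nested. Each node then has one critical value of $\gamma$, and these values rank the nodes as outliers.

Sairam, Yalam, and Veldt~\cite{syv} formalized this requirement for Soft-Penalized Edge-Colored Clustering (\SPECC). They gave a $(2-2/k)$-approximation for one value of $\gamma$, where $k$ is the number of colors, and a nested $3$-approximation. They also pointed out that it is unclear which ratios nested solutions can achieve, even with unlimited computation.

The same question arises for every problem that mixes node and edge deletion, and the argument of~\cite{syv} does not reach most of them. That argument needs each conflict to contain only one node, so that the deleted edges dictate the deleted nodes. A typical conflict, such as an open wedge or a forbidden subgraph, contains several nodes and several edges. Commitments then travel in both directions. An edge deleted at a small $\gamma$ must be paid for at every larger value, and a node deleted at a large $\gamma$ must be paid for at every smaller one.

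\paragraph{Our work: nested deletions without loss.}
Suppose every conflict has at most $a$ edges and at most $b$ nodes. Let the edge cost $f$ and the node cost $g$ be monotone submodular. Our main result (Theorem~\ref{thm:exist}) is that a single nested chain contains, for every $\gamma>0$, a solution $(D_E,D_V)$ with
\[
 f(D_E)+\gamma\, g(D_V)\;\le\; a\,f(D_E^*)+\gamma\, b\,g(D_V^*)
 \qquad\text{for every solution }(D_E^*,D_V^*).
\]
In particular, the chain is a $\max\{a,b\}$-approximation at every $\gamma$. Under the Unique Games Conjecture, this is the best polynomial-time ratio for this class of problems even without nestedness. For $a=b=1$ the theorem recovers the classical nestedness of exact optima in parametric submodular minimization.

We first prove the bound on average over the parameters, for any choice of averaging weights. Brouwer's theorem then supplies weights for which the bound holds at each parameter separately. This step is not constructive, and we give two ways around it. A polynomial-time randomized algorithm attains the bound in expectation at every parameter (Theorem~\ref{thm:rand}). A deterministic algorithm attains it up to a factor $1+\eps$, in time $2^{\tilde O(1/\eps)}$ times a fixed polynomial (Theorem~\ref{thm:det}).

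Section~\ref{sec:apps} gives applications, including a version of \SPECC{} whose hyperedges have several colors. It also treats correlation clustering with node penalties, where destroying the conflicts does not by itself produce a clustering. A separate argument gives ratio $3$ with nested outlier sets (Theorem~\ref{thm:cc}). The explicit bounds we know for that problem are $9$ in general and $6$ for uniform penalties, both for a single parameter.

\section{Preliminaries and related work}
A \emph{mixed deletion instance of type $(a,b)$}, where $a,b\ge1$, consists of disjoint finite sets $E$ (edges) and $V$ (nodes) and an explicit list of \emph{conflicts}. A conflict is a nonempty set $h\subseteq E\cup V$ with $|h\cap E|\le a$ and $|h\cap V|\le b$. A \emph{solution} is a pair $D=(D_E,D_V)$, with $D_E\subseteq E$ and $D_V\subseteq V$, whose union meets every conflict. For $\gamma>0$ its cost is
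\[
 \cost_\gamma(D)=f(D_E)+\gamma\,g(D_V),
\]
and $\OPT(\gamma)$ is the minimum cost. The functions $f$ and $g$ are monotone, submodular, integer-valued, zero on the empty set, and given by value oracles. Sums of weights are the main example. \SPECC{} has type $(2,1)$: a conflict is a node together with two differently colored hyperedges that contain it.

Write $D\preceq D'$ if $D_E\subseteq D'_E$ and $D_V\supseteq D'_V$. A \emph{chain} is a nonempty set of solutions totally ordered by $\preceq$. Following~\cite{syv}, a \emph{nested $p$-approximation} for parameters $0<\gamma_1<\dots<\gamma_t$ is a sequence of solutions $D^1\preceq\dots\preceq D^t$ with $\cost_{\gamma_i}(D^i)\le p\OPT(\gamma_i)$ for all $i$. To obtain one, it is enough to find a chain that contains a good solution for each parameter.

\begin{observation}\label{obs:chain}
In any chain, the first member of minimum $\gamma$-cost moves forward or stays fixed as $\gamma$ increases.
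\end{observation}
\begin{proof}
If $D\preceq D'$, then $\cost_\gamma(D')-\cost_\gamma(D)$ is nonincreasing in $\gamma$. So a member that is strictly cheaper than all its predecessors remains so.
\end{proof}

\paragraph{The relaxation.}
For $x\ge0$ let $\hat f(x)=\int_0^\infty f(\{e: x_e\ge\theta\})\,d\theta$, and define $\hat g$ likewise. These Lov\'asz extensions are convex and positively homogeneous, hence subadditive~\cite{lovasz}. For sums of weights they are the usual linear costs. Write $x(h)=\sum_{e\in h\cap E}x_e$ and $y(h)=\sum_{v\in h\cap V}y_v$, and define
\begin{equation}\label{eq:K}
 K(\gamma)=\min\bigl\{a\hat f(x)+\gamma\, b\,\hat g(y)\;:\; x\in[0,1]^E,\ y\in[0,1]^V,\ x(h)+y(h)\ge1\text{ for all conflicts }h\bigr\}.
\end{equation}
The ellipsoid method solves this program exactly in polynomial time~\cite{gls}. Every solution $D$ gives a feasible point, so
\begin{equation}\label{eq:KOPT}
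 K(\gamma)\le a f(D_E)+\gamma\, b\, g(D_V),\qquad\text{and hence}\qquad K(\gamma)\le\max\{a,b\}\OPT(\gamma).
\end{equation}
The function $K(\gamma)$ is nondecreasing and $K(\gamma)/\gamma$ is nonincreasing. If $K(\gamma)=0$ for some $\gamma>0$, then the supports of $x$ and $y$ form a solution of cost zero at every parameter. We therefore assume $K>0$ throughout.

\paragraph{Prior results for one parameter.}
The ratio $\max\{a,b\}$ for one parameter comes from coupling an edge threshold with a node threshold. This idea appears in work of Aharoni, Holzman, and Krivelevich~\cite{ahk} on split hypergraphs, and for type $(2,1)$ in~\cite{at,syv}. Iwata and Nagano~\cite{in} used threshold rounding for covering with submodular costs. Instances of type $(a,b)$ include vertex cover in $d$-uniform hypergraphs for $d=\max\{a,b\}$. For $d\ge2$, Khot and Regev~\cite{kr} showed that this is NP-hard to approximate within any constant below $d$, assuming the Unique Games Conjecture.

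\paragraph{Prior results on nested solutions.}
Exact optima are nested in monotone parametric submodular minimization~\cite{topkis}, and in particular for parametric minimum cuts~\cite{ggt}. When constraints simply arrive over time and the solution only grows, local-ratio algorithms lose nothing~\cite{bye,ky}. The nested algorithm of~\cite{syv} is also a local-ratio method. It raises dual variables as $\gamma$ grows and deletes the tight elements.

That method is no longer nested once a conflict has two nodes. Take conflicts $\{e,u\}$ and $\{u,v\}$, processed in this order, with weights $1,2,1$ on $e,u,v$. At $\gamma=1/2$ the only tight node is $u$, and at $\gamma=2$ the only tight node is $v$.

The general tool for incremental problems is doubling, which multiplies the approximation ratio by a constant, typically $4$~\cite{ckny,lnrw}. Two-sided forms of doubling appear in network design~\cite{gp} and in interpolation theory~\cite{cwikel}. Our results avoid this loss.

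\section{Nested solutions for mixed deletion}\label{sec:exist}
Fix parameters $0<\gamma_1<\dots<\gamma_t$. Let $K_i=K(\gamma_i)$, and let $(x^i,y^i)$ attain this minimum. We assume no relation between the fractional solutions for different $i$.

\subsection{Rounding all parameters together}
Give each index $i$ a weight $\mu_i>0$, and consider first the weighted objective $\sum_i\mu_i\cost_{\gamma_i}(D^i)$. Pool the fractional solutions into two vectors
\begin{equation}\label{eq:XY}
 X=a\sum_s\mu_s\,x^s,\qquad Y=b\sum_s\mu_s\gamma_s\,y^s .
\end{equation}
One can think of $X_e$ and $Y_v$ as allowances. In the weighted objective, deleting a unit-weight edge from index $i$ onward costs $\sum_{s\ge i}\mu_s$. Deleting a unit-weight node up to index $i$ costs $\sum_{s\le i}\mu_s\gamma_s$. We delete each element for as long as its allowance lasts. Formally, for $\rho\in[0,1]$ let
\begin{equation}\label{eq:thr}
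 \alpha_i(\rho)=\rho\mu_i+\sum_{s>i}\mu_s,\qquad
 \beta_i(\rho)=(1-\rho)\mu_i\gamma_i+\sum_{s<i}\mu_s\gamma_s,
\end{equation}
and let
\begin{equation}\label{eq:S}
 S_i(\rho)=\bigl(\{e:X_e\ge\alpha_i(\rho)\},\ \{v:Y_v\ge\beta_i(\rho)\}\bigr).
\end{equation}
As $\rho$ varies, $S_i(\rho)$ changes at no more than $|E|+|V|$ points, so Algorithm~\ref{alg:pool} can try every outcome.

\begin{algorithm}[ht]
\caption{Pooled rounding}\label{alg:pool}
\begin{algorithmic}[1]
\Require Mixed deletion instance, parameters $\gamma_1<\dots<\gamma_t$, weights $\mu>0$
\Ensure Solutions $D^1\preceq\dots\preceq D^t$
\State Solve~\eqref{eq:K} for each $\gamma_i$ and form $X,Y$ as in~\eqref{eq:XY}
\For{$i=1,\dots,t$}
\State Choose $\rho_i\in(0,1)$ to minimize $\cost_{\gamma_i}(S_i(\rho_i))$, and set $D^i=S_i(\rho_i)$
\EndFor
\State \Return $D^1,\dots,D^t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feas}
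For all $\rho,\rho'\in(0,1)$, the pair $S_i(\rho)$ is a solution, and $S_i(\rho)\preceq S_j(\rho')$ whenever $i<j$.
\end{lemma}
\begin{proof}
The second claim holds because $\alpha_i(\rho)\ge\alpha_j(\rho')$ and $\beta_i(\rho)\le\beta_j(\rho')$.

For the first, suppose $S_i(\rho)$ misses a conflict $h$. Both thresholds are positive, and $h$ has at most $a$ edges and at most $b$ nodes. Therefore
\[
 \sum_s\mu_s\,x^s(h)<\alpha_i(\rho),\qquad \sum_s\mu_s\gamma_s\,y^s(h)<\beta_i(\rho).
\]
Multiply the first inequality by $\gamma_i$ and add the second:
\[
 \sum_s\mu_s\bigl(\gamma_i\,x^s(h)+\gamma_s\,y^s(h)\bigr)<\gamma_i\alpha_i(\rho)+\beta_i(\rho)=\sum_s\mu_s\min\{\gamma_i,\gamma_s\}.
\]
This is impossible, since $x^s(h)+y^s(h)\ge1$ for every $s$.
\end{proof}

Next we bound the cost. Section~\ref{sec:det} will need some slack, so for $\lambda\ge1$ let $S_i^\lambda(\rho)$ be defined as in~\eqref{eq:S} with $\lambda X,\lambda Y$ in place of $X,Y$. Set
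\[
 c_i^\lambda(\mu)=\int_0^1\cost_{\gamma_i}\bigl(S_i^\lambda(\rho)\bigr)\,d\rho .
\]
The output of Algorithm~\ref{alg:pool} satisfies $\cost_{\gamma_i}(D^i)\le c_i^1(\mu)$.

\begin{lemma}\label{lem:avg}
Each $c_i^\lambda$ is continuous on $\mathbb R_{>0}^t$, and $\sum_i\mu_i\,c_i^\lambda(\mu)\le\lambda\sum_i\mu_iK_i$.
\end{lemma}
\begin{proof}
Fix $\mu>0$. The thresholds are strictly monotone in $\rho$, so for all but finitely many $\rho$ no inequality defining $S_i^\lambda(\rho)$ is tight. For each such $\rho$, the pair is constant in a neighborhood of $\mu$. Continuity follows by bounded convergence.

The range of $\alpha_i$ is an interval of length $\mu_i$, and these intervals have disjoint interiors. The same holds for the ranges of the $\beta_i$, which have lengths $\mu_i\gamma_i$. Changing variables gives
\[
 \sum_i\mu_i\,c_i^\lambda(\mu)\le\int_0^\infty f(\{e:\lambda X_e\ge\theta\})\,d\theta+\int_0^\infty g(\{v:\lambda Y_v\ge\theta\})\,d\theta=\lambda\bigl(\hat f(X)+\hat g(Y)\bigr).
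\]
By subadditivity, $\hat f(X)+\hat g(Y)\le\sum_s\mu_s\bigl(a\hat f(x^s)+\gamma_s b\,\hat g(y^s)\bigr)=\sum_s\mu_sK_s$.
\end{proof}

\subsection{Balancing the weights}
Lemma~\ref{lem:avg} allows some parameters to do badly while others do well. We remove this imbalance by choosing the weights as a fixed point, much as Negishi~\cite{negishi} chose welfare weights to obtain a market equilibrium. The next lemma is standard, and its proof uses Nash's map~\cite{nash}. Let $\Delta$ be the probability simplex in $\mathbb R^t$.

\begin{lemma}\label{lem:fix}
Let $r\colon\Delta\to\mathbb R^t$ be continuous, with $\sum_i\omega_ir_i(\omega)\le C$ for all $\omega\in\Delta$. Then some $\omega\in\Delta$ has $r_i(\omega)\le C$ for every $i$.
\end{lemma}
\begin{proof}
Let $\phi_i(\omega)=\max\{r_i(\omega)-C,0\}$ and $\Phi=\sum_i\phi_i$. By Brouwer's theorem, the map $\omega\mapsto(\omega+\phi(\omega))/(1+\Phi(\omega))$ has a fixed point, and there $\phi=\Phi\omega$. If $\Phi>0$, then $r_i>C$ on the whole support of $\omega$, contrary to the hypothesis. So $\Phi=0$.
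\end{proof}

\begin{theorem}\label{thm:exist}
Every mixed deletion instance of type $(a,b)$ has solutions $D(\gamma)$, for $\gamma>0$, such that $D(\gamma)\preceq D(\gamma')$ whenever $\gamma<\gamma'$, and
\[
 \cost_\gamma(D(\gamma))\le K(\gamma)\le\max\{a,b\}\OPT(\gamma)\qquad\text{for every }\gamma>0.
\]
\end{theorem}
\begin{proof}
By Observation~\ref{obs:chain} and~\eqref{eq:KOPT}, it suffices to find a chain that has a member of cost at most $K(\gamma)$ for every $\gamma$. Suppose instead that each chain has a parameter at which it fails. There are finitely many chains, so these parameters form a finite list $\gamma_1<\dots<\gamma_t$. For the same reason there is an $\eta>0$ such that every chain has an index $i$ at which all its members cost more than $(1+\eta)K_i$.

For $\omega\in\Delta$, set $\mu_i=(\omega_i+\eta/t)/K_i$ and $r_i(\omega)=c_i^1(\mu)/K_i$. By Lemma~\ref{lem:avg}, $r$ is continuous and
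\[
 \sum_i\omega_ir_i(\omega)\le\sum_i\mu_i\,c_i^1(\mu)\le\sum_i\mu_iK_i=1+\eta .
\]
Lemma~\ref{lem:fix} gives weights with $c_i^1(\mu)\le(1+\eta)K_i$ for all $i$. With these weights, Algorithm~\ref{alg:pool} returns solutions of cost at most $(1+\eta)K_i$ at each index $i$. They form a chain by Lemma~\ref{lem:feas}, a contradiction.
\end{proof}

It matters that all node penalties are scaled by a common factor. Suppose $\{u,v\}$ is the only conflict and the penalties rise from $(0,1)$ to $(M,1)$. Any finite ratio forces us to delete only $u$ at first. Nestedness then forces cost $M$ when the optimum is $1$.

\section{Polynomial-time algorithms with nested deletions}\label{sec:alg}
Theorem~\ref{thm:exist} does not say how to find the weights. We first avoid the search by randomizing, and then carry it out approximately by dynamic programming. The input now includes rational parameters $\gamma_1<\dots<\gamma_t$, and $t$ is not assumed constant.

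\subsection{The exact ratio in expectation}
We use the decomposition technique of Carr and Vempala~\cite{cv}.

\begin{theorem}\label{thm:rand}
In polynomial time one can compute a distribution over nested sequences of solutions $D^1\preceq\dots\preceq D^t$ such that $\mathbb E[\cost_{\gamma_i}(D^i)]\le K_i\le\max\{a,b\}\OPT(\gamma_i)$ for every $i$.
\end{theorem}
\begin{proof}
Consider the system in variables $\mu\ge0$ that has the constraint
\[
 \sum_i\mu_i\bigl(\cost_{\gamma_i}(D^i)-K_i\bigr)\ge1
\]
for each nested sequence of solutions. Given any $\mu\ge0$, we can find a violated constraint in polynomial time. If $\mu=0$, any sequence will do. Otherwise run Algorithm~\ref{alg:pool} on the support of $\mu$. Give each other index the solution of the preceding support index, or of the first support index if none precedes it. By Lemma~\ref{lem:avg}, the left-hand side is then at most $0$.

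The ellipsoid method~\cite{gls} therefore finds polynomially many constraints that have no common solution $\mu\ge0$. By Farkas' lemma, some convex combination of their coefficient vectors is nonpositive in every coordinate. We find this combination by linear programming, and it is the required distribution.
\end{proof}

\subsection{A deterministic approximation scheme}\label{sec:det}
After redundant parameters are discarded, only nearby indices interact significantly. This lets us search for the weights through a sliding window. Fix a rational $\eps\in(0,1]$ and set
\[
 q=1+\eps,\qquad\delta=\eps^2/6,\qquad L=\lceil\log_q(2/\delta)\rceil+2 .
\]
Choose a positive integer $W=O(\eps^{-1}\log(2/\eps))$ such that
\begin{equation}\label{eq:W}
 \frac{2q}{\delta}\sum_{d\ge W}q^{-d/2}\le\eps .
\end{equation}

\paragraph{Thinning the parameters.}
This step is the usual grid construction for approximate Pareto sets~\cite{py}. Label index $i$ with the pair $\bigl(\lfloor\log_qK_i\rfloor,\lfloor\log_q(K_i/\gamma_i)\rfloor\bigr)$. Keep one index for each coordinatewise minimal label. Every index $i$ then has a kept index $j$ with $K_j\le qK_i$ and $K_j/\gamma_j\le qK_i/\gamma_i$. If $\cost_{\gamma_j}(D)\le CK_j$, it follows that
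\[
 \cost_{\gamma_i}(D)\le\max\{1,\gamma_i/\gamma_j\}\,CK_j\le qCK_i .
\]
By Observation~\ref{obs:chain}, we lose only a factor $q$ by restricting attention to the kept indices. Renumber them $1,\dots,t$. Their labels are pairwise incomparable, so the first coordinate strictly increases and the second strictly decreases. Thus
\begin{equation}\label{eq:geo}
 K_i\le q^{1-d}K_{i+d}\qquad\text{and}\qquad\frac{K_{i+d}}{\gamma_{i+d}}\le q^{1-d}\,\frac{K_i}{\gamma_i}\qquad\text{for }d\ge0 .
\end{equation}

\paragraph{Local tests.}
Let $n\in\mathbb Z^t$. For each $i$, apply~\eqref{eq:XY}--\eqref{eq:S} to only the indices $s$ with $|s-i|\le W$, using weights $q^{n_s}/K_s$. Denote the resulting pair for index $i$ by $(A_i(\rho),B_i(\rho))$. By Lemma~\ref{lem:feas} it is a solution for $\rho\in(0,1)$. Also $A_i(\rho)\subseteq A_i(0)$ and $B_i(\rho)\subseteq B_i(1)$.

Pairs from different windows need not be nested, so we take unions. For $R\in\{W,\infty\}$ let
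\[
 U_i^R(\rho)=\Bigl(A_i(\rho)\cup\bigcup_{i-R\le j<i}A_j(0),\ \ B_i(\rho)\cup\bigcup_{i<j\le i+R}B_j(1)\Bigr),
\]
where $j$ ranges within $\{1,\dots,t\}$. We say that $n$ \emph{passes test $i$} if $\cost_{\gamma_i}(U_i^W(\rho_i))\le q^3K_i$ for some $\rho_i\in(0,1)$.

\begin{algorithm}[ht]
\caption{Deterministic nested rounding}\label{alg:det}
\begin{algorithmic}[1]
\Require Mixed deletion instance, list of parameters, accuracy $\eps$
\Ensure A nested sequence of solutions
\State Solve~\eqref{eq:K} for every parameter and thin the list
\State Find $n\in\mathbb Z^t$ that passes all tests and has $|n_{s+1}-n_s|\le L$ for all $s$ \label{ln:dp}
\State Form the chain $U_1^\infty(\rho_1),\dots,U_t^\infty(\rho_t)$, where $\rho_i$ witnesses test $i$
\State \Return the first cheapest member of the chain for each original parameter
\end{algorithmic}
\end{algorithm}

We show that passing the tests is sufficient, and then that it is possible.

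\begin{lemma}\label{lem:sound}
If $n$ passes all tests, then $U_1^\infty(\rho_1)\preceq\dots\preceq U_t^\infty(\rho_t)$ are solutions, and $\cost_{\gamma_i}(U_i^\infty(\rho_i))\le q^5K_i$ for every $i$.
\end{lemma}
\begin{proof}
Each pair contains a solution. The edge set at index $i$ lies in $\bigcup_{j\le i}A_j(0)$, which lies in the edge set at index $i+1$. The node set at index $i+1$ lies in $\bigcup_{j>i}B_j(1)$, which lies in the node set at index $i$. So the sequence is nested.

Since $f$ and $g$ are subadditive, it remains to bound the sets that occur in $U_i^\infty$ but not in $U_i^W$. For $j=i-1-d$ with $d\ge W$, test $j+1$ and~\eqref{eq:geo} give
\[
 f(A_j(0))\le q^3K_{j+1}\le q^3q^{1-d}K_i .
\]
For $j=i+1+d$ with $d\ge W$, test $j-1$ and~\eqref{eq:geo} give
\[
 \gamma_i\,g(B_j(1))\le q^3\gamma_iK_{j-1}/\gamma_{j-1}\le q^3q^{1-d}K_i .
\]
By~\eqref{eq:W}, $\sum_{d\ge W}q^{1-d}\le\eps$. The total cost is at most $q^3(1+2\eps)K_i\le q^5K_i$.
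\end{proof}

\begin{lemma}\label{lem:complete}
Some $n\in\mathbb Z^t$ passes all tests and has $|n_{s+1}-n_s|\le L$ for all $s$.
\end{lemma}
\begin{proof}
We repeat the fixed-point argument with weights that are forced to vary slowly. For $\omega\in\Delta$ set
\[
 \sigma_i=\sum_sq^{-|i-s|/2}\omega_s,\qquad m_i=\omega_i+\delta\sigma_i,\qquad\mu_i=m_i/K_i>0 .
\]
Since $\sum_{d\in\mathbb Z}q^{-|d|/2}=(\sqrt q+1)^2/\eps\le6/\eps$, we have $\sum_im_i\le q$. Since $\omega_s\le\sigma_s\le q^{|s-i|/2}\sigma_i$, we also have
\begin{equation}\label{eq:slow}
 m_s\le(2/\delta)\,q^{|s-i|/2}\,m_i\qquad\text{for all }s,i .
\end{equation}
Take $\lambda=q^2$. Lemma~\ref{lem:avg} gives
\[
 \sum_i\omega_i\,\frac{c_i^\lambda(\mu)}{K_i}\le\sum_i\mu_i\,c_i^\lambda(\mu)\le q^2\sum_im_i\le q^3 .
\]
By Lemma~\ref{lem:fix}, we can fix $\omega$ so that $c_i^\lambda(\mu)\le q^3K_i$ for all $i$. Let $n_i=\lfloor\log_qm_i\rfloor$. The bound on consecutive differences follows from~\eqref{eq:slow}.

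Let $X,Y,\alpha_j,\beta_j$ refer to the full list with weights $\mu$. By~\eqref{eq:geo} and~\eqref{eq:slow}, whenever the indices exist,
\[
 \frac{\mu_{j+1+d}}{\mu_{j+1}}\le\frac{2q}{\delta}\,q^{-d/2}
 \qquad\text{and}\qquad
 \frac{\mu_{j-1-d}\,\gamma_{j-1-d}}{\mu_{j-1}\,\gamma_{j-1}}\le\frac{2q}{\delta}\,q^{-d/2}.
\]
By~\eqref{eq:W}, the terms of $\alpha_j(\rho)$ outside the window of $j$, if there are any, sum to at most $\eps\mu_{j+1}$. The term $\mu_{j+1}$ lies inside the window. So restricting to the window lowers $\alpha_j(\rho)$ by a factor of at most $q$, for every $\rho\in[0,1]$. The same holds for $\beta_j(\rho)$. Replacing each $m_s$ by $q^{n_s}$ lowers the thresholds by at most another factor $q$. Both changes can only lower the allowances $X$ and $Y$. Hence
\[
 A_j(\rho)\subseteq\{e:q^2X_e\ge\alpha_j(\rho)\},\qquad B_j(\rho)\subseteq\{v:q^2Y_v\ge\beta_j(\rho)\}.
\]
We have $\alpha_j(0)\ge\alpha_i(\rho)$ for $j<i$, and $\beta_j(1)\ge\beta_i(\rho)$ for $j>i$. So both sets of $U_i^W(\rho)$ are contained in the corresponding sets of $S_i^\lambda(\rho)$. By monotonicity of $f$ and $g$, the average of $\cost_{\gamma_i}(U_i^W(\rho))$ over $\rho$ is at most $c_i^\lambda(\mu)\le q^3K_i$. Thus $n$ passes test $i$.
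\end{proof}

\begin{theorem}\label{thm:det}
For every $\eps\in(0,1]$ there is a deterministic nested $(1+\eps)\max\{a,b\}$-approximation for mixed deletion instances of type $(a,b)$. Its running time is $2^{O(\eps^{-1}\log^2(2/\eps))}$ times a fixed polynomial in the input size.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:complete} and the thinning step, Algorithm~\ref{alg:det} returns a nested sequence of cost at most $q^6K(\gamma)$ at every input parameter $\gamma$. Rescaling $\eps$ and applying~\eqref{eq:KOPT} gives the ratio.

It remains to implement line~\ref{ln:dp}. Test $i$ involves only the $n_s$ with $|s-i|\le2W$. Adding a constant to all of them scales allowances and thresholds equally. So the test depends on at most $4W$ consecutive differences $n_{s+1}-n_s$, each of which has $2L+1$ possible values. Given these differences, it is evaluated by trying the polynomially many outcomes as $\rho$ varies.

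Form a layered graph whose $i$th layer consists of the tuples of differences that pass test $i$. Join tuples in consecutive layers when they agree on their shared coordinates. A path through all layers gives the required vector $n$. Each layer has at most $(2L+1)^{4W}=2^{O(\eps^{-1}\log^2(2/\eps))}$ vertices.
\end{proof}

\section{Applications}\label{sec:apps}
\subsection{Problems defined by small conflicts}
Table~\ref{tab:apps} lists problems to which Theorems~\ref{thm:exist}, \ref{thm:rand}, and~\ref{thm:det} apply directly. All of them allow submodular costs. For instance, one may pay once for each data source from which any record is discarded.

\begin{table}[ht]
\centering
\caption{Nested ratios. Each is attained by some chain, in polynomial time in expectation, and in deterministic polynomial time up to a factor $1+\eps$.}\label{tab:apps}
\medskip
\begin{tabular}{lcc}
\toprule
Problem & Type $(a,b)$ & Ratio\\
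\midrule
Vertex cover with one class of vertices scaled by $\gamma$ & $(2,2)$ & $2$\\
Strong triadic closure with node deletions & $(2,3)$ & $3$\\
Bad triangle transversal with node deletions & $(3,3)$ & $3$\\
Destroying all copies of a fixed graph with $a$ edges and $b$ nodes & $(a,b)$ & $\max\{a,b\}$\\
\SPECC{} with at most $s$ colors per hyperedge ($s$ fixed) & $(s+1,1)$ & $s+1$\\
\bottomrule
\end{tabular}
\end{table}

In the first row, the unscaled vertices play the role of $E$ and the scaled ones the role of $V$. This row includes edge-colored clustering in which any chosen class of hyperedges is reweighted by $\gamma$.

The next two rows concern \emph{bad triangles}, which are triples of nodes that span exactly two edges of a graph. In strong triadic closure~\cite{st}, one of the two edges must be marked weak. In bad triangle transversal~\cite{at}, any of the three pairs may be chosen. In both problems we also allow any of the three nodes to be deleted.

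The last row is one way to give hyperedges several colors, a direction suggested in~\cite{syv}. Each hyperedge has a nonempty list of at most $s$ colors. If the hyperedge is kept, each of its surviving nodes must receive a color from that list. Suppose the kept hyperedges at a node have no color in common. Pick one of them, and for each of its colors pick another that lacks it. This gives at most $s+1$ hyperedges with no common color, so conflicts of type $(s+1,1)$ describe the problem. The case $s=1$ is \SPECC{} itself.

\subsection{Correlation clustering with node penalties}
Here the input is a graph $G$ with node weights $w\ge0$. A solution deletes a node set $D$ and partitions the remaining nodes into clusters. It pays $\gamma w(D)$ plus the number of \emph{disagreements} in $G-D$, which are the edges between clusters and the non-edges inside clusters. Aboud~\cite{aboud} gave a $9$-approximation. The $(6,6)$ bicriteria algorithm of Devvrit, Krishnaswamy, and Rajaraman~\cite{dkr} gives ratio $6$ for unit weights, by trying every outlier budget.

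Every solution hits each bad triangle, with either a deleted node or a disagreement. But converting a hitting set into a clustering as a separate step loses a further factor~\cite{veldt,at}. We avoid that loss while keeping the outlier sets nested. We do not require the disagreements to be nested.

The following lemma interpolates between the pivot analysis of Ailon, Charikar, and Newman~\cite{acn} and the flip-then-pivot method of Veldt~\cite{veldt}. Its budget argument is that of van Zuylen and Williamson~\cite{vzw}. For a triple $T$, write $x(T)$ for the sum of $x$ over its three pairs, and $y(T)$ for the sum of $y$ over its three nodes.

\begin{lemma}\label{lem:pivot}
Let $x\ge0$ be a vector on the node pairs of a graph, with $x(T)\ge1$ for every bad triangle $T$. In polynomial time one can find a clustering with at most $\sum_e\min\{3x_e,2\}$ disagreements.
\end{lemma}
\begin{proof}
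Give pair $e$ the budget $\min\{3x_e,2\}$. Let $F=\{e:x_e\ge2/3\}$, and form a graph $G'$ by exchanging edges and non-edges on $F$. A pivot step at $v$ removes $v$ and its remaining $G'$-neighbors as one cluster. It \emph{settles} all remaining pairs that meet this cluster. It suffices to show that some pivot creates no more disagreements than the total budget of the pairs it settles. We sum both quantities over all remaining pivots.

A pair settled in agreement with $G'$ is a disagreement only if it lies in $F$, and then its own budget covers it. A pair $uu'$ is settled against $G'$ exactly when it forms a bad triangle of $G'$ with the pivot. Each bad triangle $T$ of $G'$ therefore contributes each of its three pairs once. Those outside $F$ are disagreements, and those in $F$ are not. If $T$ has a pair in $F$, there are at most two disagreements and the budget is at least $2$. Otherwise $T$ is bad in the original graph, so there are three disagreements and the budget is $3x(T)\ge3$.
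\end{proof}

Algorithm~\ref{alg:cc} visits the parameters in decreasing order and divides all costs by $\gamma_i$. Node prices then stay fixed, while the price $1/\gamma_i$ of a disagreement rises. For a vector $z$ on bad triangles, let $z[v]$ and $z[e]$ be its sums over the triangles that contain node $v$ and pair $e$.

\begin{algorithm}[ht]
\caption{Correlation clustering with nested outliers}\label{alg:cc}
\begin{algorithmic}[1]
\Require Graph $G$, node weights $w$, parameters $0<\gamma_1<\dots<\gamma_t$
\Ensure Sets $D_1\supseteq\dots\supseteq D_t$ and a clustering of each $G-D_i$
\State $D\gets\emptyset$; \ $\bar z\gets0$
\For{$i=t,\dots,1$}
\State On $G-D$, minimize $\sum_e(1/\gamma_i-\bar z[e])\,x_e+\sum_v(w(v)-\bar z[v])\,y_v$
\Statex \hspace{3em} subject to $x,y\ge0$ and $x(T)+y(T)\ge1$ for every bad triangle $T$
\State Let $z$ be a basic optimal dual solution
\State $D\gets D\cup\{v:y_v>0\}$; \ $D_i\gets D$
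\State Cluster $G-D$ by applying Lemma~\ref{lem:pivot} to $x$
\State Add $z_T$ to $\bar z_T$ for each triangle $T$ of this round that meets $D$ \label{ln:freeze}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cc}
Algorithm~\ref{alg:cc} runs in deterministic polynomial time. Its outlier sets satisfy $D_1\supseteq\dots\supseteq D_t$, and its $i$th solution is a $3$-approximation for correlation clustering with penalties $\gamma_iw$.
\end{theorem}
\begin{proof}
The outlier sets are nested by construction. We claim that the following hold at the start of round $i$:
\begin{enumerate}
\item[(a)] $\bar z$ is supported on triangles that meet $D$;
\item[(b)] $\bar z[e]\le1/\gamma_i$ for every pair $e$, and $\bar z[v]\le w(v)$ for every node $v$;
\item[(c)] $\bar z[v]=w(v)$ for every $v\in D$.
\end{enumerate}
They hold initially. Assume them for round $i$, and let $\hat z=\bar z+z$, taken just before line~\ref{ln:freeze}. By dual feasibility, $\hat z$ satisfies the inequalities in (b). By (c) and complementary slackness, $\hat z[v]=w(v)$ for all $v\in D_i$, and $\hat z[e]=1/\gamma_i$ whenever $x_e>0$. Line~\ref{ln:freeze} retains exactly the part of $\hat z$ on triangles that meet $D_i$. Since $1/\gamma_{i-1}>1/\gamma_i$, all three claims hold for the next round.

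Every solution hits every bad triangle, so the inequalities in (b) give $\sum_T\hat z_T\le\OPT(\gamma_i)/\gamma_i$. The vector $y$ vanishes outside $D_i$, so Lemma~\ref{lem:pivot} applies to $G-D_i$. By the tightness relations, the cost of the $i$th solution divided by $\gamma_i$ is at most
\[
 w(D_i)+\frac1{\gamma_i}\sum_{e\cap D_i=\emptyset}\min\{3x_e,2\}
 =\sum_T\hat z_T\Bigl(|T\cap D_i|+\sum_{e\subseteq T\setminus D_i}\min\{3x_e,2\}\Bigr).
\]
We check that the bracket is at most $3$ whenever $\hat z_T>0$. If $T$ has two or three deleted nodes, the inner sum is empty. If it has one, the inner sum has a single term, which is at most $2$. If it has none, then $z_T>0$ by (a), and complementary slackness gives $x(T)=1$. This proves the ratio.

Finally, every constraint matrix has entries in $\{0,1\}$ and every $z$ is basic. Each round therefore multiplies a common denominator of $\bar z$ by a number whose length is polynomial in the input size. So all the linear programs have polynomial size.
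\end{proof}

\section{Conclusions}
For conflicts with at most $a$ edges and at most $b$ nodes, one nested chain achieves ratio $\max\{a,b\}$ at every penalty. Over this class of problems, a consistent ranking of outliers is thus available at the same worst-case ratio as a solution for a single parameter.

Our deterministic algorithm loses a factor $1+\eps$, and its running time is exponential in $1/\eps$. We do not know whether the chain of Theorem~\ref{thm:exist} can be found exactly in polynomial time when $a,b\ge2$. Our optimality statement also concerns the whole class of type $(a,b)$, so particular problems may admit better nested ratios. In particular, we do not claim that the ratio $3$ for correlation clustering is tight.

\begin{thebibliography}{99}
\small
\bibitem{aboud} A. Aboud. \emph{Correlation clustering with penalties and approximating the reordering buffer management problem}. Master's thesis, Technion, 2008.
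\bibitem{at} F. Adriaens and N. Tatti. Simple algorithms for bad triangle transversals with applications to correlation clustering. 2026.
\bibitem{ahk} R. Aharoni, R. Holzman, and M. Krivelevich. On a theorem of Lov\'asz on covers in $r$-partite hypergraphs. \emph{Combinatorica} 16, 1996.
\bibitem{acn} N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. \emph{J. ACM} 55, 2008.
\bibitem{bye} R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. \emph{Ann. Discrete Math.} 25, 1985.
\bibitem{cv} R. Carr and S. Vempala. Randomized metarounding. \emph{Random Structures Algorithms} 20, 2002.
\bibitem{ckny} M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. \emph{Algorithmica} 50, 2008.
\bibitem{cwikel} M. Cwikel. The $K$-divisibility constant for couples of Banach lattices. \emph{J. Approx. Theory} 124, 2003.
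\bibitem{dkr} Devvrit, R. Krishnaswamy, and N. Rajaraman. Robust correlation clustering. In \emph{APPROX/RANDOM}, 2019.
\bibitem{ggt} G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. \emph{SIAM J. Comput.} 18, 1989.
\bibitem{gp} A. Goel and I. Post. One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk. \emph{Theory Comput.} 8, 2012.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{in} S. Iwata and K. Nagano. Submodular function minimization under covering constraints. In \emph{FOCS}, 2009.
\bibitem{kr} S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\eps$. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{ky} C. Koufogiannakis and N. E. Young. Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost. \emph{Algorithmica} 66, 2013.
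\bibitem{lnrw} G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SIAM J. Comput.} 39, 2010.
\bibitem{lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{nash} J. Nash. Non-cooperative games. \emph{Ann. of Math.} 54, 1951.
\bibitem{negishi} T. Negishi. Welfare economics and existence of an equilibrium for a competitive economy. \emph{Metroeconomica} 12, 1960.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.
\bibitem{syv} A. Sairam, S. Yalam, and N. Veldt. Edge-colored clustering with soft-penalized node deletions. arXiv:2611.41816, 2026.
\bibitem{st} S. Sintos and P. Tsaparas. Using strong triadic closure to characterize ties in social networks. In \emph{KDD}, 2014.
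\bibitem{topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
\bibitem{vzw} A. van Zuylen and D. P. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. \emph{Math. Oper. Res.} 34, 2009.
\bibitem{veldt} N. Veldt. Correlation clustering via strong triadic closure labeling: fast approximation algorithms and practical lower bounds. In \emph{ICML}, 2022.
\end{thebibliography}

\end{document}
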